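# A Zero–One Law for Untimed Mediators in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Farina and Sandholm (2024) identified the linear deviations of an extensive-form game with the deviations available against one particular mediator that has no clock. We study what other clockless mediators can do. We model a mediator as a finite interactive device that is programmed before play and queried privately. Each player may hold any number of copies, and we consider the outcomes implemented with vanishing error.

Suppose that any two states of the device that behave differently can be told apart with certainty. This holds for every deterministic device and for every device that delivers recommendations without error. We prove that such a device implements either exactly the normal-form correlated equilibrium outcomes of every game, or exactly the linear correlated equilibrium outcomes of every game. For arbitrary noisy devices we characterize both extremes, the second through the "less noisy" order of information theory, and we show that intermediate devices exist.

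Consequently, error-free untimed mediators give rise to only two equilibrium concepts that satisfy the revelation principle, when indirect mechanisms may use several devices per player. Of these two, only linear correlated equilibrium admits fully polynomial no-regret learning.

## 1 Introduction

Correlated equilibrium in an extensive-form game depends on how much of its recommendation a player may inspect. If the player sees its whole recommended strategy, one obtains *normal-form correlated equilibrium* (NFCE; Aumann, 1974). The matching notion of regret is swap regret. It cannot be kept below $\mathrm{poly}(d)\cdot T^c$ for any $c<1$, where $d$ is the size of the decision problem and $T$ is the number of rounds (Daskalakis et al., 2024).

Farina and Pipis (2023) achieved such a bound against linear deviations, which define *linear correlated equilibrium* (LCE). Zhang, Farina and Sandholm (2024), henceforth ZFS, found the mediator behind this concept. Their *untimed communication* (UTC) mediator reveals the recommendations along one path of the player's choice, at times of the player's choice. Later work placed many tractable concepts between LCE and NFCE, using several mediators, low-degree deviations, or any deviation set of polynomial dimension (Zhang et al., 2024, 2025). LCE may therefore look like one arbitrary point in a hierarchy, tied to the rules of one mediator. We show that it is largely independent of those rules.

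We consider all finite *devices*. The designer sets the state of a device before the game, and a single player may then query it at any time. The answers may be random and may depend on earlier queries. A player may hold many copies and interleave its queries to them. Throughout, "implements" means in the limit of vanishing error.

Call a device *transparent* if one fixed way of querying it yields enough information to simulate it entirely. Call it *sharp* if any two states that behave differently can be distinguished with certainty by some way of querying.

**Theorem (Zero–one law).** *A sharp device implements exactly the NFCE outcomes of every game if it is transparent, and exactly the LCE outcomes of every game otherwise.*

For example, give the UTC mediator an alternative first query that discloses the whole strategy, except that with probability $10^{-6}$ it ends the conversation instead. This mediator is almost Aumann's. Yet copies of it, built for a single decision problem with two observations and two actions, implement every LCE outcome of every game.

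The law follows from a classification that includes noisy devices. A way of querying is *least noisy* if it gives at least as much mutual information as any other about every random variable correlated with the state.

**Theorem (Complete devices).** *A device implements all LCE outcomes of all games if and only if some finite collection of its copies has no least noisy way of being queried. For a device that accepts only one query, it suffices to test one copy. When the condition holds, $O(d^2\log(d/\varepsilon))$ copies simulate the UTC mediator to error $\varepsilon$, with a constant that depends on the device.*

The classification also settles which untimed mediators satisfy the revelation principle, meaning that indirect mechanisms implement nothing beyond direct recommendations.

**Theorem (Two concepts).** *Consider untimed mediator protocols that deliver recommendations without error, and allow indirect mechanisms to give a player several devices. The equilibrium concepts of the protocols that satisfy the revelation principle are exactly NFCE and LCE.*

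Thus, within this model, LCE is the only concept with both a revelation principle and $\mathrm{poly}(d)\cdot T^c$ regret for some $c<1$. No computational assumption is involved. In Appendix A we show that even with one device per player, the principle rules out every protocol of polynomial dimension that offers a nonlinear deviation.

The main proof has two parts. First, we turn any failure of the less noisy order into a device that stores two bits, reveals either one, and hides their parity. The difficulty is that a clockless device must hand over its error-correcting data in advance, so the player can adapt its queries to that data. Second, we combine these two-bit devices so that every strategy of the player is nearly linear in the recommendation. The theorem of ZFS then identifies that strategy, up to small error, with a UTC deviation.

The closest earlier result is that of Zhang et al. (2024, Appendix C). They show that their multi-mediator and low-degree concepts violate the revelation principle, and that the indirect versions recover the LCE outcomes. Our construction also draws on the theory of oblivious transfer, in particular on Liu (2015). Appendix B describes these debts.

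## 2 Preliminaries

We use the notation of ZFS. Logarithms are natural.

### 2.1 Tree-Form Decision Making

A tree-form decision problem has a set $\Sigma$ of $d$ observation points, or *sequences*, with root $\varnothing$. At a sequence $\sigma$ the environment selects a decision point $j\in C_\sigma$. The player then picks $a\in A_j$ and reaches the sequence $ja$. We call $\sigma$ *terminal* if $C_\sigma$ is empty.

We write $\mathcal X\subseteq\{0,1\}^\Sigma$ for the set of sequence-form pure strategies, and also for the problem itself. The polytope $\operatorname{co}\mathcal X$ consists of the nonnegative solutions of
$$x(\varnothing)=1,\qquad x(\sigma)=\sum_{a\in A_j}x(ja)\quad(j\in C_\sigma).\tag{1}$$
Since $x(\varnothing)=1$, affine maps on $\mathcal X$ are linear. We write $\mathcal B^n$ for the problem in which one of $n$ observations is followed by a binary action.

Games are finite, have perfect recall, and have utilities in $[-1,1]$. An *outcome* is a distribution over terminal nodes. Changing one player's mixed strategy by $\varepsilon$ in $\ell_\infty$ changes the outcome by at most $d\varepsilon$ in $\ell_1$. Indeed, the terminal nodes sharing a given sequence of that player receive total weight at most 1 from chance and the other players.

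### 2.2 Deviations and Equilibria

Let $\Phi_i$ be a set of maps $\mathcal X_i\to\operatorname{co}\mathcal X_i$. A distribution over pure profiles is an *$\varepsilon$-$(\Phi_i)$-equilibrium* if no player $i$ gains more than $\varepsilon$ by applying a map in $\Phi_i$ to its own strategy. All maps give NFCE, and linear maps give LCE. We write $\mathrm{NFCE}(\Gamma)$ and $\mathrm{LCE}(\Gamma)$ for the sets of *outcomes* of the exact equilibria of a game $\Gamma$.

Suppose a player faces $\mathcal X$ while a mediator holds a strategy $y$ of another problem $\mathcal Y$. The player acts as the environment of $\mathcal Y$: it selects decision points (*queries*) and sees the actions of $y$ (*answers*). A *UTC strategy* interleaves such queries freely with play in $\mathcal X$.

**Theorem 2.1 (ZFS, Theorem 4.1 and Appendix A.2).** *The maps $\mathcal Y\to\operatorname{co}\mathcal X$ induced by mixed UTC strategies are exactly the linear maps.*

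### 2.3 Test Games

Let $\Omega$ be a finite set, $\mathcal X$ a decision problem, and $u_w\in\mathbb R^\Sigma$ a vector for each $w\in\Omega$. In the associated *test game*, player 2 secretly picks $w$ and always receives zero. Player 1 faces $\mathcal X$, with chance choosing observations uniformly, and has expected utility $\langle u_w,x\rangle$.

By (1), such utilities can be realized by terminal payoffs, up to a positive scaling that we ignore. An outcome of a test game carries the same information as the law of $w$ together with the vectors $\mathbb E[x\mid w]$.

## 3 Mediators as Devices

**Definition 3.1.** A *device* $D$ consists of a finite set $S$ of states, a finite tree-form decision problem $\mathcal Y$, and a vector $e_s\in\operatorname{co}\mathcal Y$ for each $s\in S$. In state $s$, it answers queries according to $e_s$.

A *reading* selects one query at each nonterminal sequence of $\mathcal Y$. We identify it with the set $R$ of terminal sequences that it can reach. In state $s$, its *result* $\tau_R$ equals $\tau\in R$ with probability $e_s(\tau)$.

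A device is *one-query* if every play of $\mathcal Y$ contains exactly one query. A *signal* is a device with a single possible query, which it answers with its state.

The *stack* $D_1\otimes\dots\otimes D_m$ is the device whose user may interleave queries to $D_1,\dots,D_m$ arbitrarily. In state $(s_1,\dots,s_m)$, an interleaved history with components $(\tau_1,\dots,\tau_m)$ has weight $\prod_i e_{s_i}(\tau_i)$. We denote this vector by $\bigotimes_i e_{s_i}$.

**Definition 3.2.** Let $\mathcal D$ be a family of devices. A *$\mathcal D$-mechanism* gives each player a stack consisting of a signal and finitely many copies of devices in $\mathcal D$. All states are drawn from a joint distribution before play. An *$\varepsilon$-equilibrium* of the mechanism is a profile of UTC strategies from which no player gains more than $\varepsilon$ by switching to another UTC strategy.

The set $\mathrm{Out}_{\mathcal D}(\Gamma)$ consists of the limits, as $\varepsilon\to0$, of outcomes of $\varepsilon$-equilibria of $\mathcal D$-mechanisms. The mechanism may vary with $\varepsilon$.

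**Lemma 3.3.** $\mathrm{NFCE}(\Gamma)\subseteq\mathrm{Out}_{\mathcal D}(\Gamma)\subseteq\mathrm{LCE}(\Gamma)$.

*Proof.* Signals alone give the first inclusion. The second is the composition argument of ZFS. Take an $\varepsilon$-equilibrium $(\phi_i)$. Draw the states $s_i$ of the stacks, and then independent pure strategies $x_i$ with means $\phi_i(e_{s_i})$. If $\psi$ is a linear deviation, then $\psi\circ\phi_i$ is a UTC strategy by Theorem 2.1. Hence the law of $(x_i)$ is an $\varepsilon$-LCE. Now let $\varepsilon\to0$ and use compactness. ∎

**Definition 3.4.** A device $D$ is

- *complete* if $\mathrm{Out}_D(\Gamma)=\mathrm{LCE}(\Gamma)$ for every game $\Gamma$;
- *transparent* if there are a reading $R$ and points $y_\tau\in\operatorname{co}\mathcal Y$ with $e_s=\sum_{\tau\in R}e_s(\tau)\,y_\tau$ for all $s$;
- *sharp* if, whenever $e_s\ne e_{s'}$, some reading has disjoint sets of possible results in states $s$ and $s'$.

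Following Körner and Marton (1977), a reading $R$ is *least noisy* if $I(W;\tau_R)\ge I(W;\tau_{R'})$ for every reading $R'$ and every joint law of the state and a finite random variable $W$. Here the answers are independent of $W$ given the state.

For a vector $v$ indexed by the terminal sequences of $\mathcal Y$, put
$$\|v\|=\max_R\sum_{\tau\in R}|v(\tau)|.$$
Every $e_s$ has norm 1.

**Lemma 3.5.**

1. *For a UTC strategy $\phi$ and a sequence $\sigma$, the function $y\mapsto\phi(y)(\sigma)$ is a convex combination of functions $y\mapsto\sum_{\tau\in R}\zeta(\tau)y(\tau)$, where $R$ is a reading and $\zeta(\tau)\in\{0,1\}$.*
2. *In a stack, $\|\bigotimes_i v_i\|\le\prod_i\|v_i\|$.*

*Proof.* For part 1, fix a pure UTC strategy and feed it the observations leading to $\sigma$. Extend its queries to a reading, and let $\zeta$ record whether it reaches $\sigma$.

For part 2, put $V_i(\tau)=|v_i(\tau)|$ at terminal sequences and $V_i(\tau)=\max_{j\in C_\tau}\sum_aV_i(ja)$ elsewhere. Then $V_i(\varnothing)=\|v_i\|$. Before any query to the stack, $\prod_iV_i(\tau_i)$ is at least the sum of its values after the possible answers. Sum this inequality down a reading. ∎

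## 4 Classification of Devices and Simulation of the UTC Mediator

**Theorem 4.1.** *Let $D$ be a device.*

1. *$\mathrm{Out}_D(\Gamma)=\mathrm{NFCE}(\Gamma)$ for every $\Gamma$ if and only if $D$ is transparent.*
2. *$D$ is complete if and only if, for some $m\ge1$, the stack $D^{\otimes m}$ has no least noisy reading. If $D$ is one-query, it suffices to consider $m=1$.*
3. *If $D$ is sharp, then it is transparent or complete, and not both.*

The proof is in Appendix C. Its main ingredient is the following simulation. Suppose $x\in\mathcal X$ is encoded at random into the state of a stack, and let $E_x$ be the expectation of the stack's vector. We say that a UTC strategy $\phi$ *induces* the map $x\mapsto\phi(E_x)$. Distances between maps are maxima over inputs and coordinates.

**Theorem 4.2.** *Fix a device $D$ such that some $D^{\otimes m}$ has no least noisy reading. For every $\mathcal X$ with $d$ sequences and every $\varepsilon\in(0,\frac12)$, there is a randomized encoding of $x\in\mathcal X$ into a signal and $O_D(d^2\log(d/\varepsilon))$ copies of $D$ such that:*

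1. *some UTC strategy, called honest, induces a map within $\varepsilon$ of the identity;*
2. *every UTC strategy induces a map within $\varepsilon$ of a linear map $\mathcal X\to\operatorname{co}\mathcal X$.*

*If $D$ has rational probabilities, a randomized construction succeeds with probability at least $1-\varepsilon$. The construction, the encoding and the honest strategy then take expected time $\mathrm{poly}(d/\varepsilon)$.*

The building block is an approximate one-time memory.

**Definition 4.3.** An *$\eta$-cell* is a device with states $(\alpha,\beta)\in\{0,1\}^2$ and the following two properties.

- Each of the two bits can be decoded from some reading, with error probability at most $\eta$ in every state.
- The vector $\Delta=\frac14\sum_{\alpha,\beta}(-1)^{\alpha+\beta}e_{\alpha\beta}$ satisfies $\|\Delta\|\le\eta$.

The number $\|\Delta\|$ is the largest correlation with $(-1)^{\alpha+\beta}$ that a user can achieve when the state is uniform.

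**Lemma 4.4.** *If $D$ has no least noisy reading, then for every $\eta\in(0,\frac12)$ some randomized encoding of $(\alpha,\beta)$ into a signal and $O_D(\log(1/\eta))$ copies of $D$ is an $\eta$-cell. For rational $D$, it can be constructed with success probability at least $1-\eta$, and operated, in expected time $\mathrm{poly}(1/\eta)$.*

We prove the lemma in Appendix D.

*Proof of Theorem 4.2.* Apply Lemma 4.4 to $D^{\otimes m}$ with $\eta=\varepsilon/(8d^4)$.

**Encoding.** Say that two sequences *conflict* if neither is an ancestor of the other and their paths separate at an observation point. Let $K\le d^2$ be the number of conflicting pairs. For each $\sigma$, write
$$x(\sigma)=b_\sigma\oplus\bigoplus_{\sigma'\text{ conflicting with }\sigma}b_{\sigma,\sigma'},$$
where the shares $b_{\sigma,\sigma'}$ are independent uniform bits. Put the bits $b_\sigma$ in the signal. For each conflicting pair, store $(b_{\sigma,\sigma'},b_{\sigma',\sigma})$ in an independently encoded cell. The signals of the cells are merged into the main signal.

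**Honest strategy.** At decision point $j$, decode all shares of the bits $x(ja)$, $a\in A_j$, and play the action whose bit is 1. Play arbitrarily if there is no unique such action. No two sequences decoded during one play conflict, so each cell is read at most once. The error probability is at most $K\eta\le\varepsilon$.

**Approximate linearity.** For a cell, put $e'_{\alpha\beta}=e_{\alpha\beta}-(-1)^{\alpha+\beta}\Delta$. Then $e'_{00}+e'_{11}=e'_{01}+e'_{10}$, so $e'_{\alpha\beta}$ is a function of $\alpha$ plus a function of $\beta$. Define $E'_x$ like $E_x$, with $e'$ in place of $e$ in every cell. Expanding the product and applying Lemma 3.5 gives
$$\|E_x-E'_x\|\le(1+\eta)^K-1\le2K\eta=:\delta.$$

We claim that $E'_x$ is linear in $x$. By the additive form of $e'$, each coordinate of $E'_x$ is a sum of expectations of functions of the bits $b_\sigma$ and of *one* selected share from each cell. Fix such a selection, and let $U$ be the set of sequences all of whose cell shares are selected.

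Any proper subset of the shares of a sequence is uniformly distributed. The expectation therefore depends only on $(x(\sigma))_{\sigma\in U}$, and it is a polynomial in these bits. No two members of $U$ conflict. For $\sigma,\sigma'\in U$, either one is an ancestor of the other, in which case $x(\sigma)x(\sigma')$ equals the deeper coordinate, or they separate at a decision point, in which case $x(\sigma)x(\sigma')=0$. The polynomial thus reduces to a linear function, which proves the claim.

By Lemma 3.5, every induced map $f:\mathcal X\to\operatorname{co}\mathcal X$ is within $\delta$ of a linear map $\mathcal X\to\mathbb R^\Sigma$.

**Restoring feasibility.** Choose a basis $x_1,\dots,x_r\in\mathcal X$ of $\operatorname{span}\mathcal X$ with maximum volume. By Cramer's rule, each $x\in\mathcal X$ equals $\sum_ic_i(x)x_i$, where $c_i$ is linear and $|c_i(x)|\le1$. The root coordinate gives $\sum_ic_i(x)=1$.

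Hence $f_1(x)=\sum_ic_i(x)f(x_i)$ is linear, satisfies (1), and is within $\delta'=(d+1)\delta$ of $f$. Let $\bar x\in\operatorname{co}\mathcal X$ have all entries at least $1/d$, obtained by averaging one pure strategy through each sequence. Then $(1-d\delta')f_1+d\delta'\bar x$ is also nonnegative, so it is a linear map into $\operatorname{co}\mathcal X$. Its distance from $f$ is at most $(d+1)^2\delta\le\varepsilon$.

The claims about running time follow from Lemma 4.4, since one construction serves all cells. ∎

## 5 Examples

**The parity game.** Consider the test game with $w=(\alpha,\beta)\in\{0,1\}^2$ and $\mathcal X=\mathcal B^3$. After its three equally likely observations, player 1 earns 1 for guessing $\alpha$, $\beta$ and $\alpha\oplus\beta$, respectively. Let $o^*$ be the outcome in which $w$ is uniform and the three guesses are $(\alpha,\beta,0)$.

Every affine function of $(\alpha,\beta)$ is uncorrelated with the parity, so $o^*$ is an LCE outcome. It is not an NFCE outcome, since a player who sees its whole strategy can compute the parity.

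**One noisy bit.** Let $D_\rho$, for $0\le\rho<1$, store a bit and accept one of two queries. The first returns the bit with probability $1-\rho$ and a blank otherwise. The second returns the bit flipped with probability $1/4$. The classical comparison of erasure and symmetric channels, combined with Theorem 4.1, gives three regimes.

| Erasure probability | Device | Implemented outcomes |
|---|---|---|
| $\rho\le1/2$ | transparent | exactly NFCE |
| $1/2<\rho\le3/4$ | not transparent, has a least noisy reading | more than NFCE in some game, less than LCE in some game |
| $3/4<\rho<1$ | no least noisy reading | exactly LCE |

To check the first threshold, replace each blank by a coin flip. The first query then errs with probability $\rho/2$, which is optimal for a uniform bit. It can therefore simulate the second query exactly when $\rho\le1/2$. The second never gives certainty, so it cannot simulate the first.

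For the second threshold, let the bit be 1 with probability $q$. A query is least noisy exactly when the entropy of its answer, minus that of the other query's answer, is concave in $q$. The two entropies have second derivatives
$$-\frac{1-\rho}{q(1-q)}\qquad\text{and}\qquad-\frac{1}{4q'(1-q')},\qquad q'=\tfrac14+\tfrac q2.$$
Since $q'(1-q')\ge q(1-q)$, the first query is least noisy when $\rho\le3/4$. For larger $\rho$, the comparison goes one way at $q=1/2$ and the other way near $q=0$.

The middle row shows that sharpness cannot be dropped from the zero–one law.

## 6 The Revelation Principle and Regret Minimization

**Definition 6.1.** An *untimed mediator protocol* $M$ assigns to each decision problem $\mathcal X$ a device $M_{\mathcal X}$ with state set $\mathcal X$, such that some UTC strategy, called *obedient*, plays exactly $x$ in state $x$.

Let $\Phi_M(\mathcal X)$ be the set of maps $\mathcal X\to\operatorname{co}\mathcal X$ induced by UTC strategies against $M_{\mathcal X}$. The *direct equilibria* of $M$ are the $(\Phi_M(\mathcal X_i))$-equilibria. The protocol satisfies the *revelation principle* if, in every game, every exact equilibrium of a mechanism built from its devices has the same outcome as some direct equilibrium.

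Examples include Aumann's mediator, the UTC mediator, and the $k$ mediators of Zhang et al. (2024). We assume no consistency between the devices for different decision problems.

Two observations will be useful. First, $M_{\mathcal X}$ is sharp: apply Lemma 3.5 to the obedient strategy and a sequence on which two states differ. Second, if $M_{\mathcal X}$ is transparent, then $\Phi_M(\mathcal X)$ contains all maps. Indeed, the obedient strategy $\phi$ gives $x=\sum_\tau e_x(\tau)\phi(y_\tau)$. Since $x$ is a vertex, the result $\tau$ determines $x$.

**Theorem 6.2.** *An untimed mediator protocol $M$ satisfies the revelation principle if and only if one of the following holds.*

1. *Every $M_{\mathcal X}$ is transparent. The direct equilibria are then the NFCEs.*
2. *Every $\Phi_M(\mathcal X)$ is the set of linear deviations. The direct equilibria are then the LCEs.*

*Proof.* Sufficiency of condition 1 follows from the proof of Theorem 4.1(1), which applies to any family of transparent devices. Sufficiency of condition 2 is Lemma 3.3.

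Suppose both conditions fail. Some device of $M$ is sharp and not transparent, so it is complete and Theorem 4.2 applies to it. Every $\Phi_M(\mathcal X)$ contains the linear deviations, by Theorem 2.1 and composition with the obedient strategy. Hence some $\Phi_M(\mathcal X)$ contains a nonlinear map $\psi$.

Let $w$ be uniform on $\mathcal X$. By orthogonal projection, there are vectors $u_w$ such that
$$\mathbb E\langle u_w,\psi(w)\rangle=2d,\qquad\mathbb E\langle u_w,\ell(w)\rangle=0\quad\text{for every linear map }\ell.$$
Consider the test game in which player 1 has utility $\langle u_w,x\rangle-\|x-w\|_1$. This is affine in $x\in\operatorname{co}\mathcal X$, because $w$ is a 0/1 vector.

Tell $w$ to player 2, who plays it, and encode $w$ for player 1 using Theorem 4.2. Let player 1 use an exact best response, inducing a map $f$. This is an exact equilibrium, since player 2 is indifferent.

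The honest strategy earns at least $-O(\varepsilon)$. Also $|\mathbb E\langle u_w,f(w)\rangle|=O(\varepsilon)$, since $f$ is nearly linear. It follows that $\mathbb E\|f(w)-w\|_1=O(\varepsilon)$.

In any correlated profile with the same outcome, we therefore have $x=w$ with probability $1-O(\varepsilon)$. Obedience earns at most $O(\varepsilon)$, whereas $\psi$ earns at least $2d-d-O(\varepsilon)$. For small $\varepsilon$, no direct equilibrium has this outcome. ∎

**Corollary 6.3.** *Let $M$ satisfy the revelation principle. Regret $\mathrm{poly}(d)\cdot T^c$ against $\Phi_M(\mathcal X)$, for some $c<1$, is attainable on all $\mathcal X$ if and only if every $\Phi_M(\mathcal X)$ is the set of linear deviations.*

*Proof.* ZFS attain regret $O(d^2\sqrt T)$ against linear deviations. In the other case of Theorem 6.2, the regret is swap regret. Daskalakis et al. (2024, Theorem 4.1) give arbitrarily large decision problems on which average swap regret $\varepsilon$ requires $\exp(\Omega(\min\{d^{1/14},\varepsilon^{-1/6}\}))$ rounds. ∎

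## 7 Conclusion and Future Research

Every sharp device that is not transparent implements the same outcomes as the UTC mediator, given enough copies and in the limit of vanishing error. Linear correlated equilibrium is thus a property of clockless private mediation in general. We leave the following questions open.

1. For noisy devices that accept several queries, can the number $m$ in Theorem 4.1(2) be bounded?
2. Which outcomes do the intermediate devices implement?
3. Which complete devices implement every LCE outcome with no error at all?
4. If the revelation principle is required only for one device per player, is some strict refinement of LCE learnable in polynomial time? By Appendix A, it would need exponential dimension.

## A Discussion: One Device per Player

Theorem 6.2 uses stacks. The weaker *single-device revelation principle* concerns only mechanisms that give each player one device $M_{\mathcal Y}$, for any $\mathcal Y$, and no signal.

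**Theorem A.1.** *Suppose $M$ satisfies the single-device revelation principle and some $\Phi_M(\mathcal X)$ contains a nonlinear map. Then for every $n$, the span of $\Phi_M(\mathcal B^n)$ has dimension at least $2^n$.*

*Proof.* Identify the pure strategies of $\mathcal B^n$ with $\{\pm1\}^n$. Let $F_n$ be the set of functions $w\mapsto\mathbb E[\zeta]$, where $\zeta=\pm1$ is computed by querying $M_{\mathcal B^n}$ in state $w$. This is a centrally symmetric polytope containing $1,w_1,\dots,w_n$. The deviations in $\Phi_M(\mathcal B^n)$ are the $n$-tuples of its members. In the test games below, $w$ is uniform, and player 2 obeys a direct device in state $w$.

*Step 1: a nonlinear square.* Let $f(x)=\psi(x)(\sigma)$ be a nonlinear coordinate of some $\psi\in\Phi_M(\mathcal X)$. We claim that there are pure strategies with
$$x_{++}+x_{--}=x_{+-}+x_{-+},\qquad f(x_{++})+f(x_{--})\ne f(x_{+-})+f(x_{-+}).$$
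Otherwise, induction on the tree shows that $f$ is linear. At an observation point the strategy set is a product, and these identities make $f$ a sum of functions of the factors, each again satisfying the identities. At a decision point, linear formulas for the separate actions add up to one linear formula.

*Step 2: $\delta w_1w_2\in F_3$ for some $\delta>0$.* If not, then $w_1w_2\notin\operatorname{span}F_3$, so some function $u$ is orthogonal to $F_3$ but not to $w_1w_2$. Give player 1 the problem $\mathcal X$, the utility $u(w)x(\sigma)$, and the device $M_{\mathcal B^3}$ in state $w$.

Every strategy earns zero. The linear map $w\mapsto x_{w_1w_2}$ is available, so it is an equilibrium strategy. In a direct equilibrium with the same outcome, $x=x_{w_1w_2}$ almost surely, and $\psi$ earns $\mathbb E[u(w)f(x_{w_1w_2})]\ne0$. A suitable sign of $u$ gives a contradiction.

*Step 3: if $g\in F_n$, then $\delta w_ig\in F_n$.* Take any function $u$ on $\{\pm1\}^n$. Give player 1 the problem $\mathcal B^3$, the utility $u(w)x_3$, and the device $M_{\mathcal B^n}$ in state $w$. It is an equilibrium to choose $x_1$ with mean $g(w)$, to set $x_2=w_i$, and to choose $x_3$ optimally.

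In a direct equilibrium with this outcome, the deviation that gives $x_3$ mean $\delta x_1x_2$ is unprofitable. Therefore
$$\mathbb E[u\cdot\delta w_ig]\le\max_{g'\in F_n}\mathbb E[ug'].$$
Since $u$ is arbitrary, $\delta w_ig\in F_n$.

Starting from $g=1$, we obtain a positive multiple of each of the $2^n$ monomials. ∎

## B Previous Completeness Results

Kilian (1991) and Kraschewski et al. (2014) classify two-party functionalities according to whether they yield oblivious transfer. Brassard, Crépeau and Wolf (2003) amplify leaky oblivious transfer by hashing. In those settings a party can send a message, such as a hash function, *after* the primitive has been used. Our designer cannot. Garg et al. (2015) and Agrawal et al. (2020) study one-way protocols over channels in which the receiver has no choice of query.

One-time memories are due to Goldwasser, Kalai and Rothblum (2008), and Goyal et al. (2010) build unconditionally secure one-time programs from them. The sharing scheme in Theorem 4.2 is a simple construction of that kind, with Theorem 2.1 taking the place of a simulator. The use of parity to express secrecy follows Damgård et al. (2006).

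Liu (2015) amplifies leaky one-time memories made from isolated qubits. He fixes a random hash function and takes a union bound over measurement outcomes, and we use this idea in Claim D.3. His reduction starts from a memory that is already reliable and leaves high min-entropy. Ours starts only from the absence of a least noisy reading, and reliability has to be added by the random binning of Slepian and Wolf (1973). Lemma D.1 and the stopping argument of Appendix D supply secrecy against a user who sees the bin indices first.

## C Proof of Theorem 4.1

### C.1 Part 2

*Sufficiency.* Let $\pi$ be an LCE of a game with $n$ players, each having at most $d$ sequences. Draw $(x_i)\sim\pi$ and encode each $x_i$ independently by Theorem 4.2. Honest play gives an outcome within $nd\varepsilon$ of that of $\pi$. Any unilateral deviation gives an outcome within $nd\varepsilon$ of that of a linear deviation from $\pi$. Honest play is therefore a $2nd\varepsilon$-equilibrium. With Lemma 3.3, this proves completeness.

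*Necessity.* Suppose every $D^{\otimes m}$ has a least noisy reading. We show that the outcome $o^*$ of the parity game is not implemented. Suppose that a sequence of $\varepsilon$-equilibria, with $\varepsilon\to0$, has outcomes tending to $o^*$. Given the state of player 1's stack, its answers are independent of player 2's action $(\alpha,\beta)$.

After the first observation, player 1 guesses $\alpha$ with error probability $o(1)$. Given its signal and private coins, its queries extend to a reading. By Fano's inequality, the entropy of $\alpha$ given the signal, the coins and the result is $o(1)$.

Let $R^*$ be a least noisy reading of player 1's copies of $D$. Applying the definition conditionally on the signal and coins gives $H(\alpha\mid\text{signal},\tau_{R^*})=o(1)$. The same argument applies to $\beta$. By using $R^*$ after the third observation, player 1 guesses the parity with probability $1-o(1)$. This gains $1/6-o(1)$, a contradiction.

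*One-query devices.* Let $R^*$ be least noisy for $D$. We show by induction on $m$ that applying $R^*$ to every copy is least noisy for $D^{\otimes m}$.

Take any reading $R$ of the stack, and let $A$ be its first answer. Let $A^*$ be the answer to $R^*$ on that copy, and let $Z$ list the answers to $R^*$ on the other copies. Then
$$
\begin{aligned}
I(W;\tau_R)&\le I(W;A)+I(W;Z\mid A)\\
&=I(W;Z)+I(W;A\mid Z)\\
&\le I(W;Z)+I(W;A^*\mid Z)=I(W;A^*,Z).
\end{aligned}
$$
The first inequality is the induction hypothesis conditioned on $A$. The second is the assumption on $R^*$ conditioned on $Z$. ∎

### C.2 Part 1

Suppose $D$ is transparent, and take an $\varepsilon$-equilibrium. Replace each copy of $D$ by a signal containing the result $\tau$ of the reading in Definition 3.4. Let the player run its old strategy against a private simulation of $y_\tau$.

The outcome is unchanged. Every deviation in the new mechanism was available in the old one, by reading all copies first. Since only signals remain, the induced correlated profile is an $\varepsilon$-NFCE. Letting $\varepsilon\to0$ gives $\mathrm{Out}_D(\Gamma)\subseteq\mathrm{NFCE}(\Gamma)$.

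Now suppose $D$ is not transparent, and let $s$ be uniform on $S$. For an observation $Z$, put
$$\mathrm{Sc}(Z)=\mathbb E\,\big\|\Pr[s=\cdot\mid Z]\big\|_2^2.$$
This is the best expected quadratic score $2q(s)-\|q\|_2^2$ of a forecast $q$ based on $Z$.

Consider any joint law of $s$ and a pure strategy $y\in\mathcal Y$ with $\mathbb E[y\mid s]=e_s$. Each $\tau_R$ is a function of $y$, so $\mathrm{Sc}(y)\ge\mathrm{Sc}(\tau_R)$. By strict convexity, equality forces $s$ and $y$ to be independent given $\tau_R$. In that case $y_\tau=\mathbb E[y\mid\tau_R=\tau]$ would make $D$ transparent. These joint laws form a compact set, so there is $\delta>0$ such that all of them satisfy
$$\mathrm{Sc}(y)\ge\max_R\mathrm{Sc}(\tau_R)+\delta.$$

Choose a finite set of forecasts that loses less than $\delta$ against every posterior. Form $\mathcal X$ from $\mathcal Y$ by adding, below the root, a decision point whose actions are these forecasts. Consider the test game in which player 2 picks $s$ and player 1 receives only the score of its forecast.

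Tell $s$ to player 2, who plays it, and give player 1 one copy of $D$ in state $s$. In the $\mathcal Y$ part of its problem, player 1 relays the device's answers. In the other part, it reads and forecasts optimally. This is an exact equilibrium with score at most $\max_R\mathrm{Sc}(\tau_R)$.

In any correlated profile with the same outcome, the $\mathcal Y$ component $y$ of player 1's strategy satisfies $\mathbb E[y\mid s]=e_s$. Forecasting from $y$ is then a profitable swap deviation, so the outcome is not in $\mathrm{NFCE}(\Gamma)$. ∎

### C.3 Part 3

Let $D$ be sharp and not complete. By part 2, it has a least noisy reading $R^*$. If $e_s\ne e_{s'}$, let the state be uniform on $\{s,s'\}$ and let $W$ be the state. Some reading determines $W$, so $R^*$ does too.

All states with $e_s(\tau)>0$ for a given $\tau\in R^*$ therefore share one vector $e_s$. Taking this vector as $y_\tau$ shows that $D$ is transparent. By part 1 and the parity game, no device is both transparent and complete. ∎

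## D Proof of Lemma 4.4

We ignore sequences of $\mathcal Y$ that have weight zero in every state. For $Q\in\Delta(S)$, write $Q(\tau)=\sum_sQ(s)e_s(\tau)$. Let $\chi(z)=z\ln z-z+1$, which is convex and nonnegative.

### D.1 Two Incompatible Objectives

**Lemma D.1.** *If $D$ has no least noisy reading, then there are full-support distributions $P,Q_1,\dots,Q_k,Q'$ on $S$ with the following property. Put*
$$g_1(\tau)=\sum_{l=1}^k\chi\!\left(\frac{Q_l(\tau)}{P(\tau)}\right),\qquad g_2(\tau)=\chi\!\left(\frac{Q'(\tau)}{P(\tau)}\right),\qquad\operatorname{val}(g)=\max_R\sum_{\tau\in R}P(\tau)g(\tau).$$
*Then $\operatorname{val}(g_1+g_2)<\operatorname{val}(g_1)+\operatorname{val}(g_2)$.*

*Proof.* Work in the relative interior of $\Delta(S)$. Let
$$\mathrm{KL}_R(Q\|P)=\sum_{\tau\in R}P(\tau)\,\chi\!\left(\frac{Q(\tau)}{P(\tau)}\right).$$
This is the relative entropy between the laws of $\tau_R$ under $Q$ and $P$. It is also the Bregman divergence of $F_R(Q)=\sum_{\tau\in R}Q(\tau)\ln Q(\tau)$.

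Let $\mathcal A_R$ be the set of $P$ such that $\mathrm{KL}_R(Q\|P)\ge\mathrm{KL}_{R'}(Q\|P)$ for all $Q$ and $R'$. It is relatively closed. If $P\in\mathcal A_R\cap\mathcal A_{R'}$, then $\mathrm{KL}_R(\cdot\|P)=\mathrm{KL}_{R'}(\cdot\|P)$, so $F_R-F_{R'}$ is affine. The two divergences then agree everywhere, and $\mathcal A_R=\mathcal A_{R'}$.

Thus any two of these finitely many closed sets are equal or disjoint. If they covered the interior, which is connected, one $\mathcal A_R$ would be all of it. We have
$$I(W;\tau_R)=\mathbb E_W\,\mathrm{KL}_R(P_{s\mid W}\|P_s),$$
so this $R$ would satisfy the least noisy inequality for all full-support joint laws, and by continuity for all joint laws. Hence some $P$ lies in no $\mathcal A_R$.

For this $P$, say that a reading *serves* $Q$ if it maximizes $\mathrm{KL}_R(Q\|P)$. Each reading fails to serve some $Q$, so some finite family is served by no single reading. Take a minimal such family $\{Q_1,\dots,Q_k,Q'\}$. Here $k\ge1$, since each single distribution is served.

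By minimality, some reading serves all of $Q_1,\dots,Q_k$. The readings attaining $\operatorname{val}(g_1)$ are therefore exactly those that do. None of them serves $Q'$, which gives the strict inequality. ∎

Put $I_b=\operatorname{val}(g_b)$ for $b=1,2$, and define $\gamma>0$ by
$$\operatorname{val}(g_1+g_2)=I_1+I_2-12\gamma.$$
Since $g_1,g_2\ge0$, we have $I_b\ge12\gamma$.

### D.2 The Construction

Fix a large constant $N$, and then take $L$ copies of $D$ with $L$ large. Constants in $O(\cdot)$ do not depend on $N$ or $L$. Constants in $\Omega(\cdot)$ may depend on $N$.

Draw independent uniform strings $u,v\in[N]^L$. Draw the state of copy $i$ independently from
$$P_{u_iv_i}=\begin{cases}Q_{u_i}&\text{if }u_i\le k\text{ and }v_i>1,\\ Q'&\text{if }u_i>k\text{ and }v_i=1,\\ P&\text{otherwise.}\end{cases}$$
For $b=1,2$, let
$$r_b=\ln N-\frac{I_b-\gamma}{N},\qquad M_b=\lceil e^{Lr_b}\rceil.$$
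Choose functions $h_b:[N]^L\to[M_b]\times\{0,1\}$ uniformly at random, once and for all. They are public. Write $(z_1,\kappa_1)=h_1(u)$ and $(z_2,\kappa_2)=h_2(v)$. The signal of the cell is
$$(z_1,\ z_2,\ \kappa_1\oplus\alpha,\ \kappa_2\oplus\beta).$$

Call $u$ *typical* if at most $2kL/N$ of its entries are at most $k$. Call $v$ *typical* if at most $2L/N$ of its entries equal 1. Both are typical with probability $1-e^{-\Omega(L)}$.

A *configuration* $\boldsymbol\tau=(\tau_1,\dots,\tau_L)$ lists the current sequence of each copy. Put
$$p(u,v,\boldsymbol\tau)=N^{-2L}\prod_iP_{u_iv_i}(\tau_i).$$
The posteriors and entropies below are computed from these weights at fixed values of the conditioning variables. They do not take the signal into account. In particular, $p(u\mid v,\boldsymbol\tau)$ and $p(u\mid\boldsymbol\tau)$ are product distributions.

Consider a distribution on $[N]$ proportional to weights that all equal 1, except for $O(1)$ weights $\ell$ in a fixed compact subset of $(0,\infty)$. With $Z=N+\sum(\ell-1)$, its entropy is
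$$\ln Z-\frac1Z\sum\ell\ln\ell=\ln N-\frac1N\sum\chi(\ell)+O(N^{-2}).$$
All the single-copy posteriors of $u_i$ and of $v_i$ have this form. We obtain
$$\ln N-H(u_i\mid v_i,\tau_i)=\begin{cases}g_1(\tau_i)/N+O(N^{-2})&\text{if }v_i>1,\\O(1/N)&\text{if }v_i=1.\end{cases}\tag{2}$$
Averaging over $v_i$ changes the likelihood ratios $Q_l(\tau_i)/P(\tau_i)$ by $O(1/N)$. Hence also
$$\ln N-H(u_i\mid\tau_i)=g_1(\tau_i)/N+O(N^{-2}).\tag{3}$$
The same estimates hold for $v_i$, with $g_2$ in place of $g_1$ and the cases $u_i>k$ and $u_i\le k$.

### D.3 Decoding

To recover $\alpha$, apply a reading that attains $I_1$ to every copy. A result $\tau_i$ has probability $P(\tau_i)+O(1/N)$. By (3), for large $N$,
$$\mathbb E\,H(u_i\mid\tau_i)=\ln N-\frac{I_1}{N}+O(N^{-2})\le r_1-\frac{\gamma}{2N}.$$
By Hoeffding's inequality, with probability $1-e^{-\Omega(L)}$ the true string $u$ has posterior at least $e^{-L(r_1-\gamma/(4N))}$. At most $e^{L(r_1-\gamma/(4N))}$ strings have such a posterior. Over the choice of $h_1$, the probability that another of them has index $z_1$ is at most $e^{-L\gamma/(4N)}$.

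By Markov's inequality, all but an $e^{-\Omega(L)}$ fraction of functions $h_1$ allow $u$ to be recovered with error probability $e^{-\Omega(L)}$. This gives $\kappa_1$ and hence $\alpha$. The error probability does not depend on $(\alpha,\beta)$. The argument for $\beta$ is the same.

### D.4 Hiding the Parity

When $(\alpha,\beta)$ is uniform, the two masked bits are independent of $u$, $v$ and the states, so we may fix them. It suffices to consider a deterministic user who sees $(z_1,z_2)$, reads all copies to the end in any adaptive order, and outputs $\zeta=\pm1$. We must show
$$\left|\mathbb E\big[\zeta\,(-1)^{\kappa_1+\kappa_2}\big]\right|\le e^{-\Omega(L)}.\tag{4}$$

Let $G_b(\boldsymbol\tau)=\sum_ig_b(\tau_i)$. Call a configuration *$b$-exposed* if $G_b(\boldsymbol\tau)\ge L(I_b-3\gamma)$. The initial configuration has $G_b=0$ and is not exposed. A run has $O(L)$ steps, and each step changes $G_b$ by $O(1)$.

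**Claim D.2.** *For all $h_1,h_2$ and every user, the probability that the run visits both a 1-exposed and a 2-exposed configuration is $e^{-\Omega(L)}$.*

*Proof.* Condition on typical $u$ and $v$, which fixes $z_1$ and $z_2$. Call copy $i$ *ordinary* if $u_i>k$ and $v_i>1$. Let $G_b^\circ$ be the part of $G_b$ that comes from ordinary copies. For large $N$, we have $|G_b-G_b^\circ|=O(L/N)\le\gamma L$.

The states are now independent, and the ordinary ones have law $P$. Given the history, query $j$ to an ordinary copy at $\tau_i$ receives answer $a$ with probability $P(ja)/P(\tau_i)$. Each ratio $Q(\tau_i)/P(\tau_i)$ is therefore a martingale, and $G_b^\circ$ is a submartingale.

Apply Azuma's inequality with a union bound over starting times. Except with probability $e^{-\Omega(L)}$, the final value of $G_b^\circ$ is at most $\gamma L$ below its maximum over the run. If both exposures occur, the final values then satisfy
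$$G_1^\circ+G_2^\circ\ge L(I_1+I_2-10\gamma).$$

On the other hand, let $V(\tau)$ be the largest expected terminal value of $g_1+g_2$ that can be obtained from sequence $\tau$ under $P$. The sum of $V(\tau_i)$ over ordinary copies is a supermartingale with bounded increments. It starts at no more than $L(I_1+I_2-12\gamma)$ and ends at $G_1^\circ+G_2^\circ$. By Azuma's inequality, except with probability $e^{-\Omega(L)}$,
$$G_1^\circ+G_2^\circ\le L(I_1+I_2-11\gamma).$$
The two bounds are incompatible. ∎

**Claim D.3.** *For all but an $e^{-\Omega(L)}$ fraction of functions $h_1$, the following holds for every $h_2$ and every user. Stop the run at its first 1-exposed configuration, or at its end, and let $\boldsymbol\tau$ be the stopping configuration. The law of $(v,z_1,\kappa_1,\boldsymbol\tau)$ is within $e^{-\Omega(L)}$ in total variation of a law in which $\kappa_1$ is uniform and independent of the rest.*

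*Proof.* Every stopping configuration satisfies $G_1(\boldsymbol\tau)\le L(I_1-3\gamma)+O(1)$. Fix any configuration satisfying this bound and any typical $v$. By (2), for large $N$ and then large $L$,
$$H(u\mid v,\boldsymbol\tau)\ge L\ln N-\frac{G_1(\boldsymbol\tau)}N-O\!\left(\frac L{N^2}\right)\ge L\left(r_1+\frac{3\gamma}{2N}\right).$$
Call $u$ *light* if $p(u\mid v,\boldsymbol\tau)\le\lambda:=e^{-L(r_1+\gamma/N)}$. The posterior is a product distribution, so by Hoeffding's inequality the light strings have mass $1-e^{-\Omega(L)}$.

Fix a value $(z,\kappa)$. Over the choice of $h_1$, the light mass mapped to this value is a sum of independent variables in $[0,\lambda]$. Its mean $\mu$ is at least $(1-e^{-\Omega(L)})/(2M_1)$, so $\mu/\lambda\ge e^{L\gamma/N}/8$. By the multiplicative Chernoff bound, this mass is below $(1-e^{-L\gamma/(4N)})\mu$ with probability at most
$$\exp\!\left(-e^{L\gamma/(2N)}/16\right).$$
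The number of tuples $(v,\boldsymbol\tau,z,\kappa)$ is only exponential in $L$. So for all but an $e^{-\Omega(L)}$ fraction of functions $h_1$, all the tuples under consideration satisfy
$$p\big(h_1(u)=(z,\kappa)\mid v,\boldsymbol\tau\big)\ge\frac{1-\theta}{2M_1},\qquad\theta=e^{-\Omega(L)}.\tag{5}$$
This event does not depend on the user.

Now fix $h_2$ and a user. Let $T(z_1,z_2)$ be the set of configurations at which its stopped run can halt after seeing $(z_1,z_2)$. The user is deterministic, so each such configuration is reached by exactly one history. The true probability of $(v,z_1,\kappa_1,\boldsymbol\tau)$ is
$$\mathbf 1[\boldsymbol\tau\in T(z_1,z_2(v))]\cdot p(v,\boldsymbol\tau)\cdot p\big(h_1(u)=(z_1,\kappa_1)\mid v,\boldsymbol\tau\big),$$
where $p(v,\boldsymbol\tau)=\sum_up(u,v,\boldsymbol\tau)$.

Define an ideal law by replacing the last factor with $1/(2M_1)$. This is a probability distribution, because
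$$\sum_{\boldsymbol\tau\in T(z_1,z_2)}p(v,\boldsymbol\tau)=N^{-L}\qquad\text{for all }z_1,z_2,v.$$
Under it, $\kappa_1$ is uniform and independent of the rest. By (5), the true law is at least $1-\theta$ times the ideal law wherever $v$ is typical. Their total variation distance is therefore at most $\theta+\Pr[v\text{ is not typical}]=e^{-\Omega(L)}$. ∎

The same claim holds with the roles of $(u,1)$ and $(v,2)$ exchanged. Fix $h_1$ and $h_2$ satisfying both versions and the decoding bounds. To prove (4), split the runs into three classes.

1. **Runs that are never 1-exposed.** Membership in this class, the bit $\kappa_2$, and the output $\zeta$ on such runs are functions of $v$, $z_1$ and the stopping configuration. By Claim D.3, the contribution to (4) is $e^{-\Omega(L)}$ in absolute value.
2. **Runs that are 1-exposed at some time but never 2-exposed.** Here $u$, $z_2$ and the final configuration determine the whole history. The symmetric version of Claim D.3 gives the same bound.
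3. **Runs with both exposures.** These have probability $e^{-\Omega(L)}$ by Claim D.2.

This proves (4). Taking $L$ to be a sufficiently large constant multiple of $\log(1/\eta)$ gives an $\eta$-cell, with probability at least $1-\eta$ over $h_1$ and $h_2$.

Finally, the strict inequality in Lemma D.1 survives small perturbations, so $P,Q_1,\dots,Q_k,Q'$ may be taken rational. The tables of $h_1$ and $h_2$ have $N^L=\mathrm{poly}(1/\eta)$ entries. For rational $D$, a table search finds the most likely string with the given index, and this decoder is at least as accurate as the one in Section D.3. ∎
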